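\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,left=3.25cm,right=3.25cm]{geometry}

\newtheorem{Prop}{Proposition}
\newtheorem{Lem}[Prop]{Lemma}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Voronoi integration with Poisson and determinantal points: sharp variance and range of the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance of Monte Carlo integration can be reduced by weighting each sample by the volume of its Voronoi cell. For a Poisson process of intensity $n$ in $\RR^d$ and an $\alpha$-H\"older integrand, Vandewi\`ele, Chenavier, Delepoulle and Renaud bounded this variance by $cn^{-1-2\alpha/d}$. They asked for an extension to determinantal processes and for a central limit theorem.

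We answer both questions. For every stationary determinantal process with a continuous Hermitian kernel, and every square integrable function with compact support, the variance is bounded above and below by constant multiples of $n^{-1}\omega_2(f,n^{-1/d})^2$, where $\omega_2$ is the second modulus of smoothness in $L^2$. No decay of the kernel is assumed.

We then give a condition on the integrand which implies the central limit theorem for all these processes, and which is necessary and sufficient for the Poisson process. For each of the processes, the central limit theorem holds for all $\alpha$-H\"older integrands if and only if $2\alpha+d\geq4$.
\end{abstract}

\section{Monte Carlo methods}

\subsection{Background on random quadrature}

The average of a function over $n$ independent uniform points estimates its integral with a variance of order $n^{-1}$, however smooth the function is. Smoothness allows more: on a Sobolev class of order $s$ in dimension $d$, the best mean squared error of a randomized method has order $n^{-1-2s/d}$ (see \cite{Novak}).

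Two ways of improving on the plain average are relevant here:
\begin{itemize}
\item making the points repel each other, for instance by drawing them from a determinantal process \cite{BH};
\item giving the points unequal weights, computed from their positions.
\end{itemize}
This paper studies the second device, alone and combined with the first.

\subsection{Voronoi reweighting}

For a locally finite set $\xi\subset\RR^d$ and $x\in\xi$, write
\[C_\xi(x)=\{y\in\RR^d:\ |y-x|\leq|y-x'|\text{ for all }x'\in\xi\}\]
for the Voronoi cell of $x$, and $v_\xi(x)=|C_\xi(x)|$ for its volume. The Voronoi rule is
\[I_\xi(f)=\sum_{x\in\xi}f(x)v_\xi(x).\]

Guo and Eisemann \cite{Guo} used weights of this type in rendering. Vandewi\`ele et al.\ \cite[Proposition 1]{VCDR} took for $\xi$ a stationary Poisson process of intensity $n$. They proved that the rule is unbiased, with variance $O(n^{-1-2\alpha/d})$, when $f$ has compact support and is H\"older with exponent $\alpha\in(0,1]$. Leluc et al.\ \cite{LPSZ} had obtained the same rate for a related nearest neighbor estimator with independent points.

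Section 6 of \cite{VCDR} raises two problems: to treat determinantal processes, in particular the Ginibre process, and to decide whether the estimator is asymptotically normal. These are the subject of the present paper.

\section{Approximation of an integral using a Poisson or determinantal Voronoi tessellation}\label{sec:main}

Throughout, $d\geq1$ and $\eta$ is a stationary point process of intensity $1$ in $\RR^d$, of one of the following two types:
\begin{enumerate}[(a)]
\item a Poisson process;
\item a determinantal process: its correlation functions are $\rho_m(x_1,\dots,x_m)=\det[K(x_i,x_j)]$, where $K$ is a continuous Hermitian kernel defining an operator $0\leq K\leq1$ on $L^2(\RR^d)$.
\end{enumerate}
In (b), only the law of $\eta$ has to be translation invariant. This covers the sine process and the Ginibre process, whose kernel on $\mathbf C=\RR^2$ is $\exp(\pi z\bar w-\pi|z|^2/2-\pi|w|^2/2)$. We set
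\[h=n^{-1/d},\qquad\eta_n=h\eta,\qquad E_n(f)=I_{\eta_n}(f),\]
so that $\eta_n$ has intensity $n$.

The integrand $f$ is a real function in $L^2(\RR^d)$ with compact support, not zero almost everywhere. Its unitary Fourier transform is $\hat f$, and its second modulus of smoothness is
\[\omega_2(f,h)=\sup_{|t|\leq h}\|f(\cdot+t)-2f+f(\cdot-t)\|_2.\]

\begin{Prop}\label{prop:var}
For every such $\eta$ and $f$, the following hold.
\begin{enumerate}[(i)]
\item $\EE[E_n(f)]=\int f$ for all $n\geq1$.
\item For all $n\geq1$,
\[c_\eta\,n^{-1}\omega_2(f,n^{-1/d})^2\leq\VV[E_n(f)]\leq C_d\,n^{-1}\omega_2(f,n^{-1/d})^2,\]
where $C_d$ depends only on $d$, and $c_\eta>0$ only on the law of $\eta$.
\item There is a homogeneous polynomial $Q$ of degree $4$, positive outside the origin and depending only on the law of $\eta$, such that for $f$ in the Sobolev space $H^2(\RR^d)$,
\[n^{1+4/d}\,\VV[E_n(f)]\longrightarrow\int Q(k)|\hat f(k)|^2\dd k.\]
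If $\eta$ is isotropic, the limit is $q\|\Delta f\|_2^2$ for a constant $q>0$.
\end{enumerate}
\end{Prop}

An $\alpha$-H\"older function has $\omega_2(f,h)=O(h^\alpha)$. Thus (ii) contains the bound of \cite{VCDR} and extends it to all processes of type (b), with a constant that does not depend on the kernel. It also gives the optimal rate $n^{-1-2s/d}$ on $H^s$ for $0\leq s\leq2$. The lower bound shows that no choice of kernel improves the order of the variance, for any integrand.

We turn to the central limit theorem, that is, to the convergence in distribution
\begin{equation}\tag{CLT}
\frac{E_n(f)-\int f}{\VV[E_n(f)]^{1/2}}\longrightarrow\mathcal N(0,1)\qquad(n\to\infty).
\end{equation}
Fix a smooth even probability density $\psi$ with compact support, and put $\psi_h=h^{-d}\psi(\cdot/h)$. Consider the condition
\begin{equation}\tag{L}
\sup_{|A|\leq1/n}\int_A(f-f*\psi_h)^2=o\Big(\int_{\RR^d}(f-f*\psi_h)^2\Big)\qquad(n\to\infty),
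\end{equation}
where $A$ ranges over Borel sets. This is a Lindeberg condition for the residual $f-f*\psi_h$: a set which receives one sample on average must carry a vanishing fraction of its energy.

\begin{Prop}\label{prop:clt}
Let $\eta$ and $f$ be as above.
\begin{enumerate}[(i)]
\item Condition \textup{(L)} implies \textup{(CLT)}.
\item If $\eta$ is Poisson, then \textup{(CLT)} holds if and only if \textup{(L)} holds.
\end{enumerate}
\end{Prop}

When $\eta$ is Poisson and $f$ is an indicator function, $E_n(f)$ is the volume of the Poisson-Voronoi approximation of a set. Variance estimates and central limit theorems are known in that case for convex or otherwise regular sets \cite{HR,Schulte,TY}. Klatt et al.\ \cite[Section 8]{KLLY} treat Voronoi weights as a transport of Lebesgue measure and obtain hyperuniformity, that is, a variance $o(n^{-1})$, under decay of correlations. The central limit theorems of \cite{BYY,PDL} for geometric functionals of determinantal processes require decay of the kernel and take a lower bound on the variance as a hypothesis. Here that lower bound is the main difficulty, since processes such as the Ginibre process do not allow points to be added or removed locally. We obtain it by inserting a point in a large hole and bounding the reaction of the process outside.

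The upper bound starts from a Poincar\'e inequality, as in \cite{VCDR}. The cancellation of first order terms goes back to Sibson's identity \cite{Sibson}. It appears in physics as the conservation of the geometric polarization of Farago et al.\ \cite{Farago}. The block argument behind Proposition \ref{prop:clt}(i) is Newman's \cite{Newman}; see \cite{PDL} for its use with point processes.

Appendix \ref{app:tools} collects the tools. The two propositions are proved in Appendices \ref{app:var} and \ref{app:clt}.

\section{Application to integration problems}

\subsection{H\"older integrands}

For $0\leq\alpha\leq2$, let $\mathcal C^\alpha$ be the class of integrands which are bounded if $\alpha=0$, are $\alpha$-H\"older on $\RR^d$ if $0<\alpha\leq1$, and have an $(\alpha-1)$-H\"older gradient if $1<\alpha\leq2$.

\begin{Prop}\label{prop:holder}
Let $0\leq\alpha\leq2$.
\begin{enumerate}[(i)]
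\item If $f\in H^2(\RR^d)$, or if $f\in\mathcal C^\alpha$ and $2\alpha+d\geq4$, then \textup{(CLT)} holds for every $\eta$.
\item If $2\alpha+d<4$, there is an $f\in\mathcal C^\alpha$ for which \textup{(CLT)} fails for every $\eta$.
\end{enumerate}
\end{Prop}

The proof is in Appendix \ref{app:holder}. The answer to the question of \cite{VCDR} therefore depends on the dimension. In the plane, which is the case used in rendering, Lipschitz continuity is enough and no smaller exponent is. The threshold is $\alpha=1/2$ for $d=3$. For $d\geq4$, every bounded measurable integrand satisfies the central limit theorem.

\subsection{Integrands on a window}

Let $W=[-\frac12,\frac12]^d$ and $f=\varphi\one_W$, where $\varphi$ is continuous on $W$ and does not vanish identically on $\partial W$. Such a function is not H\"older on $\RR^d$. Second differences across a face of $W$ give $\omega_2(f,h)^2\geq c_fh$ for small $h$. By \eqref{eq:norms} below, the integral on the right of (L) is comparable to $\omega_2(f,h)^2$, while the left side is $O(h^d)$. Hence (CLT) holds whenever $d\geq2$. If $\varphi$ is Lipschitz, then also $\omega_2(f,h)^2=O(h)$, and the variance has exact order $n^{-1-1/d}$.

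\subsection{Comparison with equal weights}

For the Ginibre process, the equally weighted estimator $n^{-1}\sum_{x\in\eta_n}f(x)$ has variance
\[n^{-1}\int\big(1-e^{-|k|^2/(4\pi n)}\big)|\hat f(k)|^2\dd k.\]
For $f\in H^2(\RR^2)$ this has order $n^{-2}$. With Voronoi weights on the same points, the variance has order $n^{-3}$, and $n^{3/2}(E_n(f)-\int f)$ converges in distribution to $\mathcal N(0,q\|\Delta f\|_2^2)$.

\section{Discussion and perspectives}

Repulsion between the points affects the variance of the Voronoi rule only through constants. It would be useful to compare the values of $q$ for the Poisson and Ginibre processes, and to know whether $c_\eta$ can be chosen to depend only on $d$.

The necessity of (L) is proved here only for the Poisson process. The argument uses the fact that a hole of volume $V$ has probability $e^{-o(V^2)}$, which is false for the Ginibre process. We have not studied rates of convergence in (CLT).

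\appendix

\section{Preliminary lemmas}\label{app:tools}

Constants $c,C>0$ depend only on $d$ and on the fixed function $\psi$, unless another dependence is indicated. Balls $B(x,r)$ are closed, $\pi_d=|B(0,1)|$, $N(A)=\#(\eta\cap A)$ and $I=I_\eta$. For a complex random variable, $\sd(X)^2=\VV[X]=\EE|X-\EE X|^2$. The point of $\xi$ nearest to $y$ is $T_\xi y$; it is unique for almost every $y$.

We use the following facts about a determinantal process whose kernel $K$ is a locally trace class positive contraction. The compression of $K$ to $L^2(A)$ is denoted by $K_A$.
\begin{enumerate}[(D1)]
\item If $A$ is bounded and $K_A$ has eigenvalues $\lambda_i$, the process in $A$ is a mixture of projection processes, the $i$-th eigenfunction being kept independently with probability $\lambda_i$. In particular $N(A)$ is a sum of independent Bernoulli variables with parameters $\lambda_i$ \cite{HKPV}.
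\item The reduced Palm process at $x$ is determinantal with kernel $K(y,z)-K(y,x)K(x,z)/K(x,x)$ \cite{ST}.
\item Square integrable increasing functions of the configurations in two disjoint sets have nonpositive covariance \cite[Section 3]{Lyons}.
\item If $K_1\leq K_0$, the corresponding processes can be coupled so that the first is contained in the second \cite{Goldman}, \cite[Section 3]{Lyons}.
\end{enumerate}
For $\eta$ of type (b), stationarity gives $K(x,x)=1$ and $|K(x,y)|^2=\kappa(x-y)\leq1$ for some function $\kappa$. Since $\VV[N(A)]=|A|-\int_{A^2}\kappa(x-y)\dd x\dd y\geq0$ for large balls $A$, we have $\int\kappa\leq1$.

The first lemma is classical for the Poisson process. For determinantal processes it is a continuous form of the spectral gap of the down-up walk \cite{ALOV}, and we include a proof for completeness.

\begin{Lem}\label{lem:poincare}
If $F(\eta)$ is square integrable and depends only on the points in a bounded set $B$, then
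\[\VV[F(\eta)]\leq\EE\sum_{p\in\eta}|F(\eta)-F(\eta\setminus\{p\})|^2.\]
\end{Lem}

\begin{proof}
In case (a), combine the Poincar\'e inequality and the Mecke formula \cite[Theorems 18.7 and 4.1]{LP}. In case (b), we may take $F$ real and, by truncation, bounded.

Suppose first that $K_B=\sum_{i\leq m}\lambda_i\varphi_i\otimes\bar\varphi_i$. The functions $\phi_i=\sqrt{\lambda_i}\varphi_i\oplus\sqrt{1-\lambda_i}\one_{\{i\}}$ are orthonormal on the disjoint union $B\sqcup\{1,\dots,m\}$. Let $\Psi=\det[\phi_i(x_j)]/\sqrt{m!}$. Under the density $|\Psi|^2$, the points lying in $B$ form the process with kernel $K_B$. Let $\Pi_j$ be the orthogonal projection onto the span of the $\phi_i$, acting in the variable $x_j$. As $F\Psi$ is antisymmetric,
\[\Pi_1\cdots\Pi_m(F\Psi)=\langle F\Psi,\Psi\rangle\Psi=(\EE F)\Psi.\]
If $F_j$ is $F$ evaluated without $x_j$, then $(1-\Pi_j)(F_j\Psi)=0$. The $\Pi_j$ commute, so
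\[\VV[F]=\|(1-\Pi_1\cdots\Pi_m)F\Psi\|^2\leq\sum_j\|(1-\Pi_j)F\Psi\|^2\leq\sum_j\|(F-F_j)\Psi\|^2,\]
which is the claim. In general, truncate the spectral expansion of $K_B$. By (D1), the laws converge in total variation and the numbers of points are bounded in $L^2$, so both sides converge.
\end{proof}

A \emph{score} is a measurable complex function $s(x,P)$ of a polytope $P$ and an interior point $x$; it is set to $0$ on unbounded cells. We write $R=R(x,P)=\sup_{y\in P}|y-x|$ and
\[X(s)=\sum_{x\in\eta}s(x,C_\eta(x)),\qquad s^{(r)}=s\one_{\{R\leq r\}}\quad(r=0,1,2,\dots).\]
The value $s^{(r)}(x,C_\eta(x))$ depends only on $\eta\cap B(x,2r)$, because the bisectors of more distant points miss $B(x,r)$. An \emph{envelope} of $s$ is a compactly supported $b\in L^2$ with $|s(x,P)|\leq b(x)$.

\begin{Lem}\label{lem:score}
Almost surely all cells are bounded. If $s$ has envelope $b$ and vanishes unless $j-1<R\leq j$, where $j\geq1$ is an integer, then $\sd(X(s))\leq Ce^{-cj}\|b\|_2$.
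\end{Lem}

\begin{proof}
For $j\geq2$, let $\Omega_x$ be the event that some open ball of radius $j-1$ inside $B(x,2j)$ contains at most one point of $\eta\setminus\{x\}$. For $j=1$, let it be the sure event. Each such ball contains one of at most $C$ fixed balls of radius $j/4$. Under the reduced Palm law at $x$, the number $N$ of points in a set $A$ is Poisson or a sum of independent Bernoulli variables. By (D2), its mean lies in $[|A|-1,|A|]$. Thus $\PP(N\leq1)\leq e\,\EE e^{-N}\leq e^{2-|A|/2}$ and $\EE N^4\leq C(1+|A|)^4$. By the Cauchy--Schwarz inequality, the Palm expectation satisfies
\begin{equation}\label{eq:palm}
\EE^x\big[N(B(x,4j))^2\one_{\Omega_x}\big]\leq Ce^{-cj}.
\end{equation}

If the cell of $x$ has $R>j-1$, either in $\eta$ or after the removal of one other point, then $\Omega_x$ occurs. Letting $j\to\infty$ shows that the cells are bounded. It also follows that removing $p$ changes $X(s)$ by at most
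\[2\sum_{x\in\eta\cap B(p,2j)}b(x)\one_{\Omega_x}.\]
By Cauchy--Schwarz, the sum over $p\in\eta$ of the squares of these quantities is at most $4\sum_{x\in\eta}b(x)^2N(B(x,4j))^2\one_{\Omega_x}$. Lemma \ref{lem:poincare} and \eqref{eq:palm} finish the proof.
\end{proof}

\begin{Lem}\label{lem:blocks}
Let $r\geq1$ and $\delta>0$. There are $0<w\leq L/2$, depending only on $r$, $\delta$ and the law of $\eta$, with the following property. For every score $s=s^{(r)}$ with envelope $b$, there is $a\in\RR^d$ such that the sums
\[X_z=\sum_{x\in\eta\cap A_z}s(x,C_\eta(x)),\qquad A_z=a+Lz+[0,L-w]^d,\quad z\in\mathbf Z^d,\]
satisfy
\begin{equation}\label{eq:block1}
\Big|\sd(X(s))-\Big(\sum_z\VV[X_z]\Big)^{1/2}\Big|\leq\delta\|b\|_2
\end{equation}
and, if $s$ is real and $t\in\RR$,
\begin{equation}\label{eq:block2}
\Big|\EE e^{it(X(s)-\EE X(s))}-\prod_z\EE e^{it(X_z-\EE X_z)}\Big|\leq\delta\big(|t|\,\|b\|_2+t^2\|b\|_2^2\big).
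\end{equation}
\end{Lem}

\begin{proof}
Take $w>4r$. By averaging over $a$, we can choose $a$ so that the integral of $b^2$ outside $\bigcup_zA_z$ is at most $(dw/L)\|b\|_2^2$. Lemma \ref{lem:score}, summed over $j\leq r$, gives
\begin{equation}\label{eq:corridor}
\sd\Big(X(s)-\sum_zX_z\Big)\leq C(w/L)^{1/2}\|b\|_2.
\end{equation}
In case (a) the $X_z$ are independent, and it suffices to take $L$ large.

In case (b), say that $G$ dominates $F$ if $G+F$ and $G-F$ are increasing. Suppose that $G,G'$ dominate $F,F'$, and that the pairs $(F,G)$ and $(F',G')$ depend on disjoint sets. Applying (D3) to $G\pm F$ and $G'\pm F'$ gives $|\Cov(F,F')|\leq-\Cov(G,G')$. Put $b_z=b\one_{A_z}$. The real and imaginary parts of $X_z$ are dominated by
\[G_z=2\sum_{x\in\eta}b_z(x)N(B(x,2r)),\]
as one sees by adding one point. For real $s$, the sine and cosine of $t$ times a partial sum of the $X_z$ are dominated by $|t|$ times the corresponding sum of the $G_z$. Let $\Theta=\sum_{z\neq z'}|\Cov(G_z,G_{z'})|$. Expanding the variance, and splitting off one factor at a time in the characteristic function, we obtain
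\begin{equation}\label{eq:newman}
\Big|\VV\Big[\sum_zX_z\Big]-\sum_z\VV[X_z]\Big|\leq C\Theta,\qquad
\Big|\EE e^{it\sum_zX_z}-\prod_z\EE e^{itX_z}\Big|\leq Ct^2\Theta.
\end{equation}

Each $G_z$ is a sum over points plus a sum over pairs of distinct points. If $\mathbf x,\mathbf x'$ are tuples of at most two points, then
\[|\rho(\mathbf x,\mathbf x')-\rho(\mathbf x)\rho(\mathbf x')|\leq C\sum_{x\in\mathbf x,\,x'\in\mathbf x'}\kappa(x-x').\]
Indeed, every term of the determinant which does not cancel has at least two factors linking $\mathbf x$ to $\mathbf x'$, and $|K|\leq1$. Integrating out the other variables gives
\[|\Cov(G_z,G_{z'})|\leq C_r\iint\tilde b_z(x)\tilde b_{z'}(x')\kappa(x-x')\dd x\dd x',\qquad\tilde b_z=b_z+b_z*\one_{B(0,2r)}.\]
The supports of the $\tilde b_z$ are at mutual distance at least $w-4r$. By Young's inequality, $\Theta\leq C_r\|b\|_2^2\int_{|y|\geq w-4r}\kappa(y)\dd y$. Now choose $w$ large in \eqref{eq:newman}, and then $L$ large in \eqref{eq:corridor}.
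\end{proof}

\section{Proof of Proposition \ref{prop:var}}\label{app:var}

The typical cell of an almost surely nonempty stationary process of intensity $1$ has mean volume $\EE^0[v_\eta(0)]=1$ \cite[Chapters 9 and 10]{LP}. The refined Campbell formula gives $\EE I(f)=\int f$. Since $E_n(f)=n^{-1}I(f(h\,\cdot))$, assertion (i) follows. As $\omega_2(f(h\,\cdot),1)^2=n\,\omega_2(f,h)^2$, it is enough to prove (ii) for $n=1$.

Put $\|f\|_*^2=\int\min(1,|k|^4)|\hat f(k)|^2\dd k$ and $\tilde\psi(k)=\int\cos(k\cdot x)\psi(x)\dd x$. Writing $\asymp$ for equality up to constants, we have
\begin{equation}\label{eq:norms}
\omega_2(f,1)\asymp\|f\|_*\asymp\|f-f*\psi\|_2.
\end{equation}
This follows from Plancherel's formula. Both the supremum and the average of $(2-2\cos k\cdot t)^2$ over $|t|\leq1$ are comparable to $\min(1,|k|^4)$, and $1-\tilde\psi(k)\asymp\min(1,|k|^2)$.

\subsection{The upper bound}

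For a facet $F$ of $P$, let $\nu_F$ be its outer unit normal and $x_F$ the reflection of $x$ in the hyperplane of $F$. For smooth $u$, define the score
\begin{multline*}
s_u(x,P)=-\int_P\big(u(y)-u(x)-\nabla u(x)\cdot(y-x)\big)\dd y\\
+\frac14\sum_F\big(\nabla u(x_F)-\nabla u(x)\big)\cdot\nu_F\int_F|y-x|^2\dd\sigma(y),
\end{multline*}
where $\sigma$ is surface measure. Since $\sum_F|x_F-x|\sigma(F)=2d|P|$,
\begin{equation}\label{eq:su}
|s_u(x,P)|\leq\tfrac{d+1}2R^2|P|\sup_{B(x,2R)}\|\nabla^2u\|.
\end{equation}

By the divergence theorem, $\int_P(y-x)\dd y=\frac12\sum_F\nu_F\int_F|y-x|^2\dd\sigma$. In a Voronoi tessellation, $x_F$ is the nucleus on the other side of $F$. The two nuclei give the same integral over $F$ and opposite normals. Grouping the terms by facets, we get for $u\in C_c^\infty$
\[X(s_u)=\sum_{x\in\eta}\int_{C_\eta(x)}(u(x)-u(y))\dd y=I(u)-\int u,\]
all sums being finite.

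The Sobolev inequality on unit balls gives
\begin{equation}\label{eq:sob}
\int\sup_{B(x,2j)}\|\nabla^2u\|^2\dd x\leq Cj^d\|\nabla^2u\|_{H^d}^2.
\end{equation}
For $g\in L^2$ with compact support, let $t_g(x,P)=g(x)|P|$, so that $X(t_g)=I(g)$. Split $t_g$ and $s_u$ according to $j-1<R\leq j$, apply Lemma \ref{lem:score}, and sum over $j>r$. Standard deviations are countably subadditive here, by Minkowski's inequality applied to the difference with an independent copy. We obtain, for all $r\geq0$,
\begin{equation}\label{eq:trunc}
\sd\big(I(g)-X(t_g^{(r)})\big)\leq Ce^{-cr}\|g\|_2,\qquad
\sd\big(I(u)-X(s_u^{(r)})\big)\leq Ce^{-cr}\|\nabla^2u\|_{H^d}.
\end{equation}

Now take $u=f*\psi$ and $g=f-u$. For a multi-index with $|\beta|\geq2$, the multiplier $(ik)^\beta\tilde\psi/(1-\tilde\psi)$ is bounded and square integrable. Hence
\begin{equation}\label{eq:mult}
\|\nabla^2u\|_{H^d}\leq C\|g\|_2,\qquad\partial^\beta u=\vartheta_\beta*g\quad\text{for a fixed }\vartheta_\beta\in L^2.
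\end{equation}
With $r=0$ in \eqref{eq:trunc}, this gives $\sd(I(f))\leq C\|g\|_2\leq C\|f\|_*$, the upper bound in (ii).

\subsection{The lower bound at high frequencies}

The form $f\mapsto\VV[I(f)]$, on complex functions, is bounded on $L^2$ and translation invariant. There is thus a bounded function $S\geq0$ with
\[\VV[I(f)]=\int S(k)|\hat f(k)|^2\dd k.\]
We must show that $S(k)\geq c_\eta\min(1,|k|^4)$ almost everywhere. Let $e_k(x)=e^{ik\cdot x}$. At each Lebesgue point $k$ of $S$, and for each compactly supported $\chi$ with $\|\chi\|_2=1$,
\begin{equation}\label{eq:lebesgue}
S(k)=\lim_{M\to\infty}M^{-d}\,\VV\big[I(\chi(\cdot/M)e_k)\big].
\end{equation}

Take $g=\one_{[0,M]^d}e_k$. Apply \eqref{eq:trunc}, and then \eqref{eq:block1} to $t_g^{(r)}$ with envelope $\pi_dr^d\one_{[0,M]^d}$. At least $(M/L-2)^d$ blocks lie in $[0,M]^d$, and each of them has variance
\[V(k)=\VV\Big[\sum_{x\in\eta\cap[0,L-w]^d}e_k(x)v_\eta(x)\one_{\{R\leq r\}}\Big].\]
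Therefore $S(k)^{1/2}\geq(L^{-d}V(k))^{1/2}-\delta\pi_dr^d-Ce^{-cr}$.

The mean of the last sum and the off-diagonal part of its second moment are Fourier transforms of finite absolutely continuous measures, because $\rho_1,\rho_2\leq1$. By the Riemann--Lebesgue lemma,
\[V(k)\longrightarrow(L-w)^d\,\EE^0\big[v_\eta(0)^2\one_{\{R\leq r\}}\big]\qquad(|k|\to\infty).\]
We have $L-w\geq L/2$ and $\EE^0[v_\eta(0)^2]\geq1$. Choosing $r$ large and then $\delta$ small, we find $k_0\geq1$, depending on the law of $\eta$, such that
\begin{equation}\label{eq:high}
S(k)\geq c\quad\text{for almost every }|k|>k_0.
\end{equation}

\subsection{Conditioning and insertion of a point}

The remaining frequencies require two more lemmas.

\begin{Lem}\label{lem:cond}
Let $\eta$ be of type \textup{(b)} and let $B$ be a closed ball.
\begin{enumerate}[(i)]
\item For each $m\geq0$, the Janossy density $j_B(\gamma)$, that is, the density of the event $\eta\cap B=\gamma$, is positive for almost every $\gamma\in B^m$.
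\item Given $\eta\cap B=\gamma$, the process $\eta\setminus B$ is determinantal with a kernel $0\leq K^\gamma\leq1$ on $B^c$. Moreover $K^\emptyset\geq K_{B^c}$, and $K^\gamma-K^{\gamma\cup\{x\}}$ is positive with trace at most $1$.
\end{enumerate}
\end{Lem}

\begin{proof}
We first show that $\|K_B\|<1$. For bounded $A$, let $U(A)=\{\varphi\in L^2(A):K\varphi=\varphi\}$. Since $K$ is a contraction, this is the eigenspace of $K_A$ for the eigenvalue $1$. By (D1), $\dim U(A)$ is the essential infimum of $N(A)$, so it is finite and invariant under translations of $A$. Let $B_\eps$ be $B$ with its radius increased by $\eps$. The finite-dimensional spaces $U(B_\eps)$ decrease to $U(B)$, so they equal $U(B)$ for small $\eps$. Then $U(B+t)\subset U(B)$ for small $t$, with equality because the dimensions agree. The same holds at every translate of $B$. Thus $t\mapsto U(B+t)$ is locally constant, hence constant. Taking $B+t$ disjoint from $B$ gives $U(B)=\{0\}$. As $K_B$ is compact, $\|K_B\|<1$.

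Next, $K_A$ has infinite rank whenever $A$ is bounded and $|A|>0$. Let $U'(A)$ be the closure of $K^{1/2}L^2(A)$. Its dimension is the rank of $K_A$, which is the essential supremum of $N(A)$ and so is translation invariant. Suppose that it is finite, and choose $\varphi_i\in L^2(A)$ whose images form a basis. Since $\varphi_i\one_{A+t}\to\varphi_i$ in $L^2$ as $t\to0$, we have $U'(A)=U'(A\cap(A+t))\subset U'(A+t)$ for small $t$. As before, $U'(A+t)$ is then independent of $t$. The rational translates of $A$ cover almost all of $\RR^d$, so $K$ has finite rank. This is impossible at intensity $1$.

Write $K$ as a Gram kernel, $K(x,y)=\langle\mathsf k_x,\mathsf k_y\rangle$. For fixed $x_1,\dots,x_{m-1}$, the kernel has finite rank on the set of $x$ with $\mathsf k_x\in\operatorname{span}(\mathsf k_{x_i})$, so this set is null. By induction, $\rho_m>0$ almost everywhere.

The rest is the usual computation of conditional kernels; see \cite{BQS} for the general theory. Put $\tilde K=K+K\one_B(1-K_B)^{-1}\one_BK$. For bounded $\varphi$ with compact support,
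\[\EE\prod_{x\in\eta}\big(1-\one_B(x)+\varphi(x)\big)=\det(1-K_B)\det(1+\varphi\tilde K).\]
Expanding in $\varphi$, the event that $\eta\cap B=\gamma$ and that $\eta$ contains a tuple $\mathbf y$ of points of $B^c$ has density $\det(1-K_B)\det[\tilde K(p,p')]_{p,p'\in\gamma\cup\mathbf y}$. Since $\tilde K-K$ is positive semidefinite, $j_B(\gamma)\geq\det(1-K_B)\rho_m(\gamma)$, which proves (i). Dividing by $j_B(\gamma)$ gives the conditional kernel
\[K^\gamma(y,z)=\tilde K(y,z)-\tilde K(y,\gamma)\tilde K(\gamma,\gamma)^{-1}\tilde K(\gamma,z).\]
Clearly $K^\emptyset\geq K_{B^c}$. Also $K^\emptyset\leq1$, because $1-K^\emptyset$ is a Schur complement of $1-K$. Each point added to $\gamma$ subtracts a positive kernel of rank at most one and leaves a positive kernel. The subtracted kernel is thus a contraction, and its trace is at most $1$.
\end{proof}

\begin{Lem}\label{lem:sibson}
Let $\xi$ be a locally finite set with bounded cells, $p\notin\xi$, and $\varphi\in C_c^\infty$. Then
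\[|I_{\xi\cup\{p\}}(\varphi)-I_\xi(\varphi)|\leq\tfrac{d+1}2\|\nabla^2\varphi\|_\infty\int\big(\dist(y,\xi)^2-\dist(y,\xi\cup\{p\})^2\big)\dd y.\]
\end{Lem}

\begin{proof}
Take $p=0$, let $P$ be its cell, and write $T=T_\xi$. The integrand $D(y)$ on the right is Lipschitz and vanishes outside $P$. On $P$ we have $D(y)=|Ty|^2-2y\cdot Ty$ and $\nabla D=-2Ty$ almost everywhere. The identities $\int\nabla D=0$ and $\int y\cdot\nabla D=-d\int D$ become
\[\int_PTy\dd y=0,\qquad\int_P|Ty|^2\dd y=(d+1)\int D.\]
The first one is Sibson's identity \cite{Sibson}. The difference to be bounded equals $\int_P(\varphi(0)-\varphi(Ty))\dd y$, so Taylor's formula gives the result.
\end{proof}

\subsection{The lower bound at frequencies $|k|\leq k_0$}

\paragraph{Step 1: a hole surrounded by a few points.}
Let $\ell$ be large and $B=B(0,\ell^4)$. Up to a null set, partition the shell $\{\ell^4-2\ell\leq|y|\leq\ell^4\}$ into sets $O_1,\dots,O_m$ of positive volume and diameter at most $\ell$, with $m\leq C\ell^{3(d-1)}$. Let $\gamma$ consist of one point in each $O_i$, and let $x\in B(0,1)$. Every point of the shell is within distance $\ell$ of $\gamma$. Consequently
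\begin{equation}\label{eq:cage}
\dist(y,\gamma)<\dist(y,B^c)\quad\text{if }|y|\leq\ell^4-2\ell,
\end{equation}
and the cell $P_{\gamma,x}=C_{\gamma\cup\{x\}}(x)$ satisfies
\begin{equation}\label{eq:cell}
B(0,\ell^4/4)\subset P_{\gamma,x}\subset B(0,\ell^4-2\ell).
\end{equation}
For $\varphi\in C_c^\infty$, put
\[\Lambda_{\gamma,x}(\varphi)=\EE[I(\varphi)\mid\eta\cap B=\gamma\cup\{x\}]-\EE[I(\varphi)\mid\eta\cap B=\gamma].\]
We claim that for almost every $(\gamma,x)$,
\begin{equation}\label{eq:key}
\Big|\Lambda_{\gamma,x}(\varphi)-\int_{P_{\gamma,x}}\big(\varphi(x)-\varphi(T_\gamma y)\big)\dd y\Big|\leq\eps_\ell\,\ell^{4d}\|\nabla^2\varphi\|_\infty,
\end{equation}
where $\eps_\ell$ depends only on $d$ and $\ell$, and tends to $0$ as $\ell\to\infty$.

Let $\zeta_0$ and $\zeta_1$ have the laws of $\eta\setminus B$ given $\gamma$ and given $\gamma\cup\{x\}$, respectively. Almost surely $\eta$ meets every half-space. So do $\zeta_0$ and $\zeta_1$ for almost every $(\gamma,x)$, and all cells below are bounded. By \eqref{eq:cage} and \eqref{eq:cell}, the integral in \eqref{eq:key} equals $I_{\gamma\cup\{x\}\cup\zeta_1}(\varphi)-I_{\gamma\cup\zeta_1}(\varphi)$. The left side of \eqref{eq:key} is therefore
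\[|\EE I_{\gamma\cup\zeta_1}(\varphi)-\EE I_{\gamma\cup\zeta_0}(\varphi)|,\]
which is zero in the Poisson case.

\paragraph{Step 2: the reaction outside the hole.}
In the determinantal case, let $p(z)\geq0$ be the diagonal of $K^\gamma-K^{\gamma\cup\{x\}}$, so that $\int_{B^c}p\leq1$. By (D4) we may assume $\zeta_1\subset\zeta_0$, and $\zeta_0\setminus\zeta_1$ is then almost surely finite. Add its points one at a time and apply Lemma \ref{lem:sibson}. The bounds telescope, so the left side of \eqref{eq:key} is at most $\frac{d+1}2\|\nabla^2\varphi\|_\infty\mathcal D$, where
\begin{align*}
\mathcal D&=\EE\int\big(\dist(y,\gamma\cup\zeta_1)^2-\dist(y,\gamma\cup\zeta_0)^2\big)\dd y\\
&=\int\!\!\int_0^\infty2\varrho\,\one_{\{\gamma\cap B(y,\varrho)=\emptyset\}}\big(\PP(\zeta_1\cap A=\emptyset)-\PP(\zeta_0\cap A=\emptyset)\big)\dd\varrho\dd y
\end{align*}
and $A=B(y,\varrho)\setminus B$.

For trace class operators $0\leq K_1\leq K_0\leq1$, we have
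\[\det(1-K_1)-\det(1-K_0)\leq\tr(K_0-K_1)\min(1,e^{1-\tr K_1}).\]
To see this, differentiate along the segment from $K_1$ to $K_0$. At an intermediate operator $K'$ with eigenvalues $\lambda_i$, the adjugate of $1-K'$ has eigenvalues $\prod_{i\neq j}(1-\lambda_i)\leq\min(1,e^{1-\tr K'})$. Lemma \ref{lem:cond}(ii) gives $\tr K_A^{\gamma\cup\{x\}}\geq|A|-m-1$. The difference of probabilities in $\mathcal D$ is thus at most $\min(1,e^{m+2-|A|})\int_Ap$.

Suppose that $B(y,\varrho)$ misses $\gamma$ and that $A\neq\emptyset$. By \eqref{eq:cage}, either $y$ is in the shell, and then $\varrho\leq\ell$, or $y\notin B$, and then $|A|\geq\pi_d\varrho^d/2$. Since $\int(\int_Ap)\dd y\leq\pi_d\varrho^d$, we conclude that
\[\mathcal D\leq C\int_0^\infty\varrho^{d+1}\Big(\one_{\{\varrho\leq\ell\}}+\min\big(1,e^{m+2-\pi_d\varrho^d/2}\big)\Big)\dd\varrho\leq C\big(\ell^{d+2}+m^{1+2/d}\big).\]
This is $o(\ell^{4d})$, because $d+2<4d$ and $3(d-1)(d+2)<4d^2$ for all $d\geq1$. The claim \eqref{eq:key} follows.

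\paragraph{Step 3: a bounded local statistic.}
Let $\lambda$ be the uniform law of $(\gamma,x)$ on $O_1\times\dots\times O_m\times B(0,1)$. Let $\lambda'$ be its restriction to the set where $j_B(\gamma)\geq\delta$ and $j_B(\gamma\cup\{x\})\geq\delta$. By Lemma \ref{lem:cond}(i), which is obvious in the Poisson case, the mass of $\lambda-\lambda'$ tends to $0$ with $\delta$. Define
\[J(k)=\int\!\!\int_{P_{\gamma,x}}\big(1-e_k(T_\gamma y-x)\big)\dd y\dd\lambda'.\]
The real part of the integrand is nonnegative, so we get a lower bound for $\re J(k)$ by restricting $y$ to $B(0,\ell^4/4)$. For every $z$, the average of $1-\cos k\cdot(z-x)$ over $x\in B(0,1)$ is at least $c\min(1,|k|^2)$. Also $1-\cos k\cdot(T_\gamma y-x)\leq C_\ell\min(1,|k|^2)$. Hence, for $\delta$ small enough in terms of $\ell$ and $\eta$,
\begin{equation}\label{eq:J}
\re J(k)\geq c\,\ell^{4d}\min(1,|k|^2)\quad\text{for all }k.
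\end{equation}

Take the images of the complex measure $e_{-k}(x)\dd\lambda'$ under $(\gamma,x)\mapsto\gamma\cup\{x\}$ and under $(\gamma,x)\mapsto\gamma$. Let $\tau_k$ be the density of the first minus the second with respect to the law of $\eta\cap B$. By the definition of $\lambda'$, it is bounded uniformly in $k$. Regarded as a function of $\eta$, it satisfies
\begin{equation}\label{eq:tau}
\EE\tau_k=0,\qquad\EE[\tau_kI(\varphi)]=\int e_{-k}(x)\Lambda_{\gamma,x}(\varphi)\dd\lambda'.
\end{equation}

\paragraph{Step 4: conclusion.}
Fix a real $\chi\in C_c^\infty$ with $\|\chi\|_2=1$, depending only on $d$. Put
\[f=\chi(\cdot/M)e_k,\qquad Y=\int\overline{f(t)}\,\tau_k(\eta-t)\dd t.\]
In what follows, $O(\cdot)$ refers to $M\to\infty$ and is uniform in $t$. The function $\varphi=f(t+\cdot)$ equals $f(t)e_k+O(1/M)$ on $B$, and $\|\nabla^2\varphi\|_\infty\leq C|k|^2+O(1/M)$. By \eqref{eq:key} and \eqref{eq:tau},
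\[\big|\EE[\tau_kI(f(t+\cdot))]-f(t)J(k)\big|\leq C\eps_\ell\ell^{4d}|k|^2+O(1/M).\]
Stationarity gives $\EE[YI(f)]=\int\overline{f(t)}\,\EE[\tau_kI(f(t+\cdot))]\dd t$. With \eqref{eq:J}, we get for $|k|\leq k_0$
\[\liminf_{M\to\infty}M^{-d}\re\EE[YI(f)]\geq(ck_0^{-2}-C\eps_\ell)\,\ell^{4d}|k|^2.\]
Fix $\ell$ so that the bracket is positive, and then $\delta$ as in Step 3.

Removing a point changes $Y$ by at most $2\|\chi\|_\infty\|\tau_k\|_\infty|B|$, and only the points in a set of volume $O(M^d)$ matter. Lemma \ref{lem:poincare} gives $\VV[Y]\leq C_\eta M^d$, uniformly in $k$. Since $\EE Y=0$, we have $|\EE[YI(f)]|^2\leq\VV[Y]\,\VV[I(f)]$. By \eqref{eq:lebesgue}, $S(k)\geq c_\eta|k|^4$ for almost every $|k|\leq k_0$. Together with \eqref{eq:high}, this proves (ii).

\subsection{The limit of the variance}

Let $u\in C_c^\infty$ be real and $u_h=h^{d/2-2}u(h\,\cdot)$. Then $n^{1+4/d}\VV[E_n(u)]=\VV[I(u_h)]$ and $\|\nabla^2u_h\|_{H^d}\leq C_u$. By \eqref{eq:su} and \eqref{eq:sob}, the score $s_{u_h}^{(r)}$ has an envelope of norm at most $C_ur^{2d+2}$. Apply Lemma \ref{lem:blocks} to it with $\delta=r^{-2d-3}$. With \eqref{eq:trunc}, this gives
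\[\Big|\sd(I(u_h))-\Big(\sum_z\VV[X_z]\Big)^{1/2}\Big|\leq C_u/r.\]

For a real symmetric matrix $\mathsf H$, let $s_{\mathsf H}$ be the score associated with the function $y\cdot\mathsf Hy/2$. It is linear in $\mathsf H$ and invariant under translations of $(x,P)$. Set
\[\Gamma_r(\mathsf H)=L^{-d}\,\VV\Big[\sum_{x\in\eta\cap[0,L-w]^d}s_{\mathsf H}^{(r)}(x,C_\eta(x))\Big].\]
By \eqref{eq:su} and Lemma \ref{lem:score}, these quadratic forms are bounded uniformly in $r$. Let $\Gamma$ be the limit of a subsequence.

Fix $r$ and let $h\to0$. Only $O(h^{-d})$ blocks contribute. By \eqref{eq:su}, replacing $s_{u_h}$ in $X_z$ by $h^{d/2}s_{\mathsf H}$, with $\mathsf H=\nabla^2u(h(a+Lz))$, changes $\sd(X_z)$ by $O(h^{d/2+1})$. Up to $O(h)$, the sum $\sum_z\VV[X_z]$ is therefore a Riemann sum for $\int\Gamma_r(\nabla^2u)$. Letting $r\to\infty$ along the subsequence, we obtain
\[\VV[I(u_h)]\longrightarrow\int\Gamma(\nabla^2u)=\int Q(k)|\hat u(k)|^2\dd k,\qquad Q(k)=\Gamma(k\otimes k).\]

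The upper bound in (ii) gives $n^{1+4/d}\VV[E_n(f)]\leq C\|\Delta f\|_2^2$, so the limit extends to $f\in H^2$ by density. The lower bound gives $\int Q|\hat u|^2\geq c_\eta\int|k|^4|\hat u|^2$ for all $u$. As $Q$ is even and continuous, $Q(k)\geq c_\eta|k|^4$. If $\eta$ is isotropic, the limit is invariant under rotations of $u$, and $Q$ equals its rotational average $q|k|^4$. This proves (iii). \qed

\section{Proof of Proposition \ref{prop:clt}}\label{app:clt}

Let $f_n$ be the positive multiple of $f(h\,\cdot)$ with $\VV[I(f_n)]=1$. The left side of (CLT) is $Z_n=I(f_n)-\int f_n$. Put $u_n=f_n*\psi$ and $g_n=f_n-u_n$. By Proposition \ref{prop:var}(ii) and \eqref{eq:norms},
\[c\leq\|g_n\|_2\leq C_\eta.\]
Define the translation invariant norm $[\varphi]=\sup_{|A|\leq1}\|\varphi\|_{L^2(A)}$. After rescaling, (L) says exactly that $[g_n]\to0$.

\subsection{Sufficiency}

Constants may now depend on the law of $\eta$. Suppose that $\theta_n=[g_n]\to0$. The set $\{|g_n|>\theta_n\}$ has volume at most $1$. So $g_n'=g_n\one_{\{|g_n|\leq\theta_n\}}$ satisfies
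\[\|g_n'\|_\infty\leq\theta_n,\qquad\|g_n-g_n'\|_2\leq\theta_n.\]
It follows that $\|\vartheta*g_n\|_\infty\to0$ for $\vartheta\in L^1\cap L^2$, and then for all $\vartheta\in L^2$ by density. By \eqref{eq:mult}, $\|\nabla^2u_n\|_\infty\to0$ and $\|\nabla^2u_n\|_{H^d}\leq C$.

Fix $r$ and $\delta$, and consider the score $s_n=(t_{g_n'}+s_{u_n})^{(r)}$. By \eqref{eq:trunc},
\begin{equation}\label{eq:approx}
\sd(Z_n-X(s_n))\leq Ce^{-cr}+C\theta_n.
\end{equation}
By \eqref{eq:su} and \eqref{eq:sob}, $s_n$ has an envelope $b_n$ with $\|b_n\|_2\leq C_r$ and $\|b_n\|_\infty\to0$. Let $X_z$ be the block sums of Lemma \ref{lem:blocks}. We have $|X_z|\leq\sum_{x\in\eta\cap A_z}b_n(x)$, and all correlation functions are at most $1$. H\"older's inequality then gives $\EE|X_z|^3\leq C_L\int_{A_z}b_n^3$, so
\[\sum_z\EE|X_z-\EE X_z|^3\leq C_L\|b_n\|_\infty\|b_n\|_2^2\longrightarrow0.\]
As in Lyapunov's theorem, $\prod_z\EE e^{it(X_z-\EE X_z)}-\exp(-\frac{t^2}2\sum_z\VV[X_z])\to0$. Combining this with \eqref{eq:block1}, \eqref{eq:block2} and \eqref{eq:approx}, we get
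\[\limsup_{n\to\infty}\big|\EE e^{itZ_n}-e^{-t^2/2}\big|\leq(1+t^2)(Ce^{-cr}+C_r\delta).\]
Letting $\delta\to0$ and then $r\to\infty$ proves (i).

\subsection{Necessity for the Poisson process}

Assume (CLT). The idea is that a point inserted in a hole of volume $V$ receives a weight of order $V$, whereas Gaussian tails only allow deviations of order $\sqrt V$ on an event of probability $e^{-V}$.

Let $\varrho\geq1$ and let $\Omega_{x,\varrho}$ be the event $\eta\cap B(x,\varrho)=\emptyset$. Inserting $x$ changes $Z_n$ by the integral of $f_n(x)-f_n(T_\eta y)$ over the new cell. Using the conditional density of $T_\eta y$, we find
\begin{equation}\label{eq:hole}
\EE\big[Z_n(\eta\cup\{x\})-Z_n(\eta)\mid\Omega_{x,\varrho}\big]=\int\big(f_n(x)-f_n(x+z)\big)\mu_\varrho(z)\dd z,
\end{equation}
where
\[\mu_\varrho(z)=\one_{\{|z|>\varrho\}}\int_{\{|y|<|y-z|\}}\exp\big(-|B(y,|y-z|)\setminus B(0,\varrho)|\big)\dd y.\]
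The integral of $\mu_\varrho$ is the conditional mean volume of the new cell, so it is at least $\pi_d(\varrho/2)^d$.

In the formula for $\mu_\varrho$, we have $|y-z|>|z|/2$. The ball $B(y,|y-z|)$ thus contains a ball of diameter $|z|-\varrho$ passing through $z$, whose interior misses $B(0,\varrho)$. The volume in the exponent is therefore at least $c(|z|-\varrho)^d$. It is also at least $\pi_d(|y-z|^d-\varrho^d)_+$. Averaging the two bounds gives
\[\mu_\varrho(z)\leq C\varrho^de^{-c(|z|-\varrho)^d}\one_{\{|z|>\varrho\}}.\]
For $\ell\geq1$, let $\mu$ be the even probability density proportional to $\int_\ell^{2\ell}\mu_\varrho\dd\varrho$. The normalizing constant is at least $c\ell^{d+1}$. Hence $\|\mu\|_\infty\leq C/\ell$ and $\|\mu\|_2\leq C\ell^{-1/2}$.

For $t>0$, put $Z_n^t=|Z_n|\one_{\{|Z_n|>t\}}$, so that $|Z_n|\leq t+Z_n^t$. Integrate \eqref{eq:hole} over $\varrho\in[\ell,2\ell]$, where $\PP(\Omega_{x,\varrho})\geq e^{-\pi_d(2\ell)^d}$. This gives
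\[|f_n-f_n*\mu|(x)\leq C\ell^{-d}\Big(2t+e^{\pi_d(2\ell)^d}\,\EE\big[Z_n^t(\eta\cup\{x\})+Z_n^t(\eta)\big]\Big).\]
Let $\varphi\geq0$ vanish outside a set of volume at most $1$, with $\|\varphi\|_2\leq1$. Then $\int\varphi\leq1$ and $\EE(\sum_{x\in\eta}\varphi(x))^2\leq2$. By the Mecke formula and Cauchy--Schwarz,
\begin{align*}
\int\varphi(x)\,\EE\big[Z_n^t(\eta\cup\{x\})+Z_n^t(\eta)\big]\dd x
&=\EE\Big[Z_n^t\Big(\sum_{x\in\eta}\varphi(x)+\int\varphi\Big)\Big]\\
&\leq3\,\EE[(Z_n^t)^2]^{1/2}.
\end{align*}
By (CLT), $\EE[(Z_n^t)^2]=1-\EE[Z_n^2\one_{\{|Z_n|\leq t\}}]$ converges to the corresponding Gaussian moment, which is at most $Ce^{-t^2/4}$. Choose $t^2=8\pi_d(2\ell)^d$. Taking the supremum over $\varphi$ yields
\[\limsup_{n\to\infty}\,[f_n-f_n*\mu]\leq C\ell^{-d/2}.\]

Finally,
\[g_n=(f_n-f_n*\mu)-\psi*(f_n-f_n*\mu)+g_n*\mu.\]
Convolution with $\psi$ does not increase the norm $[\,\cdot\,]$, and $[g_n*\mu]\leq\|g_n\|_2\|\mu\|_2\leq C\ell^{-1/2}$. So $\limsup_n[g_n]\leq C\ell^{-1/2}$ for every $\ell\geq1$, and (L) holds. \qed

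\section{Proof of Proposition \ref{prop:holder}}\label{app:holder}

For (i), we check (L). If $f\in H^2$, dominated convergence in Fourier space shows that $h^{-2}(f-f*\psi_h)$ converges in $L^2$ to a nonzero limit. The squares of these functions are then uniformly integrable, which gives (L).

If $f\notin H^2$, then by \eqref{eq:norms} and monotone convergence,
\[h^{-4}\|f-f*\psi_h\|_2^2\asymp\int\min(h^{-4},|k|^4)|\hat f(k)|^2\dd k\longrightarrow\infty.\]
For $f\in\mathcal C^\alpha$ we have $\|f-f*\psi_h\|_\infty=O(h^\alpha)$, since $\psi$ is even. The left side of (L) is thus $O(h^{2\alpha+d})$, which is $O(h^4)$ when $2\alpha+d\geq4$. So (L) holds in this case too.

For (ii), take a smooth nonzero $\varphi\geq0$ supported in $B(0,1)$. Let $h_j=2^{-j^2}$, and choose disjoint balls $B(x_j,h_j)$ inside a bounded set. Put
\[f=\sum_{j\geq1}h_j^\alpha\,\varphi\Big(\frac{\cdot-x_j}{h_j}\Big).\]
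The terms have disjoint supports and uniformly bounded $\mathcal C^\alpha$ norms, so $f\in\mathcal C^\alpha$.

Consider the intensities $n_j=h_j^{-d}$, and write
\[h_j^{-\alpha}f(h_j\,\cdot)=\varphi(\cdot-x_j/h_j)+r_j.\]
For $a>0$ we have $\|\varphi(\cdot/a)\|_*\leq C_\varphi a^{d/2}\min(1,a^{-2})$. Since $0<\alpha+d/2<2$,
\[\|r_j\|_*\leq C_\varphi\sum_{i<j}(h_i/h_j)^{\alpha+d/2-2}+C_\varphi\sum_{i>j}(h_i/h_j)^{\alpha+d/2}\longrightarrow0.\]
By Proposition \ref{prop:var}(ii), $\sd(I(r_j))\to0$ and $\sd(I(\varphi))>0$. By stationarity, the left side of (CLT) converges in distribution along $(n_j)$ to
\[\frac{I(\varphi)-\int\varphi}{\sd(I(\varphi))}.\]
Since $I(\varphi)\geq0$, this random variable is bounded below, so its law is not $\mathcal N(0,1)$. \qed

\end{document}
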